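\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ac}{\mathcal A}
\newcommand{\wh}{\widehat w}

\title{Lewis volume sampling for linear regression\\ with few extra responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner knows the input points of a linear regression problem in $\R^d$, may read only a few of the responses, and is charged the loss on all of them. Derezi\'nski and Warmuth showed that $d$ responses chosen by volume sampling give expected square loss at most $d+1$ times the optimum. We extend this theorem to $d+k$ responses and to every power loss $\sum_i|x_i^\top w-y_i|^p$ with $p\ge2$. For all $0\le k\le d$, the best possible factor is $d^{p-1}/(k+1)^{p/2}$, up to the $p$-th power of an absolute constant. It is attained by a linear estimator whose sample is drawn before any response is seen. The lower bound holds for all adaptive, nonlinear learners.

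The proof uses a version of volume sampling in which volumes are measured with Lewis weights. It also gives the optimal error, up to a constant, of entrywise $\ell_p$ rank-$d$ approximation from $d+k$ rows of a matrix.
\end{abstract}

\section{Introduction}

We start in one dimension. There are $n$ points $x_i\in\R$ with hidden responses $y_i$, and a slope $w$ is charged the fourth-power loss $\sum_j(x_jw-y_j)^4$. The learner reads one response $y_i$ and answers $y_i/x_i$. For the square loss one would draw $i$ with probability proportional to $x_i^2$. With fourth powers this fails, because a point close to the origin can make the expected loss arbitrarily large. Changing the exponent repairs it:
\[
\E_i\Big[\sum\nolimits_j\Big(x_j\frac{y_i}{x_i}-y_j\Big)^4\Big]\le 8\,\min_w\sum\nolimits_j(x_jw-y_j)^4,
\qquad\text{when }P(i)\propto x_i^4 .
\]
In dimension $d$, the same idea uses $d$ responses and gives the factor $(d+1)^3$. How much does the learner gain from $k\le d$ further responses? We show that the factor drops to order $d^3/(k+1)^2$, and that no learner can do better. The next three paragraphs describe the general results.

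\paragraph{Power losses with few extra responses}
Let $X\in\R^{n\times d}$ have rank $d$ and rows $x_i^\top$, and let $y\in\R^n$ be arbitrary. For $2\le p<\infty$ put
\[
L_p(w)=\|Xw-y\|_p^p ,
\]
and let $w^*$ minimize $L_p$. \citet{DW} proved that interpolating $d$ volume sampled responses gives $\E[L_2(\wh)]\le(d+1)L_2(w^*)$. We prove that there is a linear estimator which reads at most $d+k$ responses and satisfies
\[
\E[L_p(\wh)]\le 6^p\,\frac{(d+k+1)^{p-1}}{(k+1)^{p/2}}\;L_p(w^*).
\]
The precise factor in Theorem~\ref{t:main} equals $(d+1)^{p-1}$ when $k=0$, so it contains their inequality with its exact constant. We also prove a matching lower bound. Let $\Lambda_p^*(d,k)$ be the infimum of all $\lambda$ such that, for every $X$ of rank $d$, some learner with $d+k$ responses guarantees $\E[L_p(\wh)]\le\lambda^pL_p(w^*)$ for every $y$. Then
\begin{equation}\label{e:tight}
\frac1{128}\,\frac{d^{1-1/p}}{\sqrt{k+1}}\ \le\ \Lambda_p^*(d,k)\ \le\ 18\,\frac{d^{1-1/p}}{\sqrt{k+1}}
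\qquad\text{for all }2\le p<\infty,\quad 0\le k\le d .
\end{equation}

\paragraph{Lewis volume sampling}
By duality, it is enough to do well on average over a known list of residual vectors. We append $j\le k$ of these vectors to $X$ and sample $d+j$ rows according to a volume of the enlarged matrix. The analysis for the square loss rests on the ``base $\times$ height'' and Cauchy--Binet identities. For $p>2$ we prove one inequality in place of each. The Cauchy--Binet inequality loses a factor exponential in $k$. We use it only once for $k+1$ consecutive sample sizes, so one of these sizes loses only a constant in norm.

\paragraph{Row subset selection}
The same argument shows that every matrix has $d+k$ rows whose span contains a rank-$d$ approximation within a factor $O(d^{1-1/p}/\sqrt{k+1})$ of the best one, in the entrywise $\ell_p$ norm. This holds for all $p\ge2$ and $k\le d$, and the order is again optimal.

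\paragraph{Related work}
For the square loss, \citet{CP} obtain the factor $1+\epsilon$ from $O(d/\epsilon)$ responses, and \citet{DWH} obtain it with an unbiased estimator from $O(d\log d+d/\epsilon)$ responses. For $p>2$, \citet{MMWY} and \citet{WY} show that about $d^{p/2}$ responses are necessary and sufficient for a constant factor. The second paper also obtains the norm factor $d^{1/2-1/p}$ for subset selection with about $d$ rows. These results for $p>2$ hide logarithmic factors in the sample size, so they do not apply between $d$ and $2d$ rows.

Two earlier results do apply in that range. \citet{Dan} prove the optimal norm factor $(d+1)^{1-1/p}$ for subset selection with exactly $d$ rows. They weight subsets by the $p$-th power of a determinant and use Riesz--Thorin interpolation. The case $k=0$ of our upper bound is their argument, and our Lemma~\ref{l:wedge} extends their key inequality from one appended column to many. \citet{CD} use a randomized barrier method to obtain a square loss factor of order $(d/(k+1))^2$. After rescaling the rows by Lewis weights, this gives the $\ell_p$ norm factor $O(d^{3/2-1/p}/(k+1))$ with constant probability. That bound shows no gain over $d$ responses until $k$ is about $\sqrt d$. At that point \eqref{e:tight} improves on both results by $d^{1/4}$ in norm, or $d^{p/4}$ in loss.

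At the two ends of the range of $p$, the upper bound follows from existing tools. For $p=2$ it can be deduced, by the duality step of Section~\ref{s:proof}, from the subset selection bound $(d+k+1)/(k+1)$ of \citet{GS}. For $p=\infty$, the order $d/\sqrt{k+1}$ follows from the rectangular maximum volume submatrices of \citet{MO}. Our contributions are the upper bound for $2<p<\infty$ and the lower bound that matches it.

The weights in Section~\ref{s:volume} and the bound on the associated projection are due to \citet{Lewis}. Writing an expected error as a ratio of consecutive normalizing constants is standard for volume sampling \citep{GS,DW}. Hiding one large response among nearly orthogonal rows is the method of the lower bounds of \citet{MMWY} and \citet{WY}. We combine it with a form of the simplex example of \citet{DW}.

\paragraph{Outline of the paper}
Section~\ref{s:lewis} defines Lewis volume sampling and bounds its expected error on a known list of residuals. Section~\ref{s:regression} states the main theorem, gives the lower bound, proves the theorem, and derives the result on subset selection. Section~\ref{s:conclusions} lists what remains open.

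\section{Lewis volume sampling}\label{s:lewis}

Fix $2\le p<\infty$ and put $\theta=1-2/p$. For a matrix, $\|\cdot\|_p$ is the entrywise norm. A set in a subscript selects rows, and a set in a superscript selects columns. We write $S_{+i}=S\cup\{i\}$. Our estimators have the form $\wh=Ay$, with $A$ in
\[
\Ac_s=\{A\in\R^{d\times n}:\ AX=I\text{ and $A$ has at most $s$ nonzero columns}\}.
\]
Such an estimator reads at most $s$ responses. Let $\kappa_0=0$ and $\kappa_j=j^{1/2-1/p}$ for $j\ge1$. With $m=k+1$, define
\begin{equation}\label{e:Lambda}
\Lambda_p(d,k)=\gamma+\kappa_k,\qquad\text{where}\quad
\gamma=\binom{d+m}{m}^{\frac1m(1-\frac1p)}\left(\frac{m^2}{(m!)^{1/m}}\right)^{\frac12-\frac1p}.
\end{equation}
In particular $\Lambda_p(d,0)=(d+1)^{1-1/p}$. The bounds $\binom{d+m}m\le(e(d+m)/m)^m$, $m!\ge(m/e)^m$ and $\kappa_k\le m^{1-1/p}/\sqrt m$ give
\begin{equation}\label{e:six}
\Lambda_p(d,k)\le(e^{3/2-2/p}+1)\frac{(d+m)^{1-1/p}}{\sqrt m}\le 6\,\frac{(d+k+1)^{1-1/p}}{\sqrt{k+1}} .
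\end{equation}

\subsection{Lewis volume}\label{s:volume}

For $\tau\in\R_{\ge0}^N$ let $D_\tau=\mathrm{diag}(\tau_1^\theta,\dots,\tau_N^\theta)$. We set $0^0=1$, so $D_\tau=I$ when $p=2$. Define the \emph{Lewis volume} of $F\in\R^{N\times j}$ as
\[
v(F)=\max\Big\{\det(F^\top D_\tau F)^{1/2}:\ \tau\ge0,\ \sum\nolimits_t\tau_t=j\Big\}.
\]
For every $j\times j$ matrix $M$ we have $v(FM)=|\det M|\,v(F)$. If $F$ has rank $j$, then $v(F)>0$. In that case we fix a maximizer $\tau$ and put
\[
D=D_\tau,\qquad H=(F^\top DF)^{-1}F^\top D,\qquad \Pi=FH .
\]
The matrix $\Pi$ is a projection onto the column span of $F$. For $j=0$ we set $v(F)=1$, $\tau=0$ and $\Pi=0$.

\begin{lemma}\label{l:volume}
Let $F\in\R^{N\times j}$ have rank $j$. For every $u\in\R^N$,
\begin{enumerate}
\item[(a)] $\|\Pi u\|_p\le\kappa_j\|u\|_p$;
\item[(b)] $v([F,u])\ge v(F)\,\|u-\Pi u\|_p$.
\end{enumerate}
\end{lemma}

Part (a) is Lewis's projection bound, whose short proof we include. Part (b) replaces the ``base $\times$ height'' identity. Its height is measured from a projection that is linear in $u$, and this will make our estimator linear.

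\begin{proof}
(a) The cases $j=0$ and $p=2$ are immediate, so let $j\ge1$ and $0<\theta<1$. Let $h_t$ be the $t$-th diagonal entry of $F(F^\top DF)^{-1}F^\top$. On the support of $\tau$, the partial derivatives of $\log\det(F^\top D_\tau F)$ are $\theta\tau_t^{\theta-1}h_t$, and by optimality they are all equal. Since $\sum_t\tau_t^\theta h_t=j=\sum_t\tau_t$, we get $h_t=\tau_t^{2/p}$ on the support. Off the support $h_t=0$, since otherwise moving mass $\epsilon$ to $t$ would gain order $\epsilon^\theta$ and lose only $O(\epsilon)$.

Let $f$ lie in the column span of $F$, with $f^\top Df=1$. By Cauchy--Schwarz, $f_t^2\le h_t=\tau_t^{2/p}$. Hence $\sum_t|f_t|^p\le\sum_t\tau_t^\theta f_t^2=1$. Using this, then $F^\top D(u-\Pi u)=0$, and then H\"older's inequality, we obtain
\[
\|\Pi u\|_p^2\le(\Pi u)^\top D(\Pi u)\le u^\top Du\le j^\theta\|u\|_p^2 .
\]

(b) Replacing $u$ by $u-\Pi u$ does not change $v([F,u])$, so assume $F^\top Du=0$ and $u\ne0$. By scaling $u$ and multiplying $F$ on the right by an invertible matrix, we may also assume $\|u\|_p=1$ and $F^\top DF=I$. We must show $v([F,u])\ge1$.

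Put $\sigma_t=|u_t|^p$ and $D'=D_{\tau+\sigma}$. Then $u^\top D_\sigma u=1$ and $\sum_t(\tau_t+\sigma_t)=j+1$. Moreover $D'\succeq D$ and $D'\succeq D_\sigma$. Delete the coordinates on which $D'$ vanishes, since $D$ and $D_\sigma$ vanish there too. Let
\[
W=(D')^{-1/2}[DF,\ D_\sigma u],\qquad G=(D')^{1/2}[F,u].
\]
Every column of $W$ has Euclidean length at most $1$, because $D(D')^{-1}D\preceq D$ and $D_\sigma(D')^{-1}D_\sigma\preceq D_\sigma$. So Hadamard's inequality gives $\det(W^\top W)\le1$. Also
\[
W^\top G=\begin{pmatrix}I&0\\ u^\top D_\sigma F&1\end{pmatrix}.
\]
By Cauchy--Binet and Cauchy--Schwarz,
\[
1=\det(W^\top G)^2\le\det(W^\top W)\det(G^\top G)\le v([F,u])^2 .\qedhere
\]
\end{proof}

\subsection{The sampling distribution and its estimator}

Let $R\in\R^{n\times N}$ have rank $n$. Its columns $r_1,\dots,r_N$ are the known list of residual vectors. For a set $S$ of $d+j$ row indices, define $V(S)\ge0$ by
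\begin{equation}\label{e:V}
V(S)^2=\max_{\tau\ge0,\ \sum_t\tau_t=j}\ \ \sum_{J\subseteq\{1..N\},\,|J|=j}\Big(\prod_{t\in J}\tau_t\Big)^{\theta}\det\big([X,R^J]_S\big)^2 .
\end{equation}
If $X_S$ is rank deficient, then $V(S)=0$. Otherwise choose $B\subseteq S$ with $X_B$ square and invertible. Define $z_i\in\R^n$ by
\[
z_i^\top y=y_i-x_i^\top X_B^{-1}y_B\qquad\text{for all }y\in\R^n .
\]
Then $z_i^\top X=0$ for all $i$, and $z_i=0$ for $i\in B$. Let $Z$ have the columns $z_i$, $i\in S\setminus B$, and put $F=R^\top Z$. Both $Z$ and $F$ have rank $j$. The Schur complement formula gives $|\det([X,R^J]_S)|=|\det X_B|\,|\det F_J|$. By Cauchy--Binet, applied to $S$ and to $S_{+i}$ with the same $B$,
\begin{equation}\label{e:schur}
V(S)=|\det X_B|\,v(F)>0,\qquad V(S_{+i})=|\det X_B|\,v([F,R^\top z_i])\quad\text{for }i\notin S .
\end{equation}

For $d+j\le n$, \emph{Lewis volume sampling} of size $d+j$ is the distribution
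\[
P(S)=\frac{V(S)^p}{C_j},\qquad C_j=\sum_{|S|=d+j}V(S)^p>0 .
\]
For $j=0$ it is proportional to $|\det X_S|^p$ and does not depend on $R$. If also $p=2$, it is ordinary volume sampling.

Given $S$ with $V(S)>0$, take the matrices $H$ and $\Pi$ associated with $F$, and define
\[
A_Sy=X_B^{-1}\big(y_B-R_BH^\top Z^\top y\big).
\]
The vector $Z^\top y$ lists the errors made on the $j$ extra rows by interpolation on $B$. The estimator uses these errors to predict the residuals on $B$, subtracts the prediction, and interpolates again. It reads only $y_S$, and $A_SX=I$ because $Z^\top X=0$. So $A_S\in\Ac_{d+j}$. For $j=0$ it is $X_S^{-1}y_S$.

\begin{lemma}\label{l:error}
If $|S|=d+j$ and $V(S)>0$, then
\[
\|R-XA_SR\|_p\le\bigg(\sum_{i\notin S}\frac{V(S_{+i})^p}{V(S)^p}\bigg)^{1/p}+\kappa_j\|R\|_p .
\]
\end{lemma}

\begin{proof}
Since $H^\top Z^\top R=H^\top F^\top=\Pi^\top$, we have $A_SR=X_B^{-1}R_B(I-\Pi^\top)$. Therefore
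\[
R-XA_SR=(R-XX_B^{-1}R_B)(I-\Pi^\top)+R\,\Pi^\top .
\]
Row $i$ of the first term is the transpose of $(I-\Pi)R^\top z_i$. It vanishes for $i\in B$, where $z_i=0$. It also vanishes for $i\in S\setminus B$, where $R^\top z_i$ is a column of $F$. For $i\notin S$, Lemma~\ref{l:volume}(b) and \eqref{e:schur} bound its $\ell_p$ norm by $V(S_{+i})/V(S)$. The second term is bounded by applying Lemma~\ref{l:volume}(a) to each row of $R$.
\end{proof}

\subsection{Expectation bound for Lewis volume sampling}

\begin{theorem}\label{t:known}
Let $X\in\R^{n\times d}$ have rank $d$, let $R\in\R^{n\times N}$ have rank $n$, and let $0\le k<n-d$. There is $j\in\{0..k\}$ such that Lewis volume sampling of size $d+j$ satisfies
\[
\E\big[\|R-XA_SR\|_p^p\big]\le\Lambda_p(d,k)^p\,\|R\|_p^p .
\]
\end{theorem}

The proof compares the normalizing constants $C_{k+1}$ and $C_0$. The next lemma does the work of the Cauchy--Binet identity in that comparison.

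\begin{lemma}\label{l:wedge}
Let $m\ge1$, $d+m\le n$ and $K=\binom{d+m}{m}m^{m/2}$. For all $u_1,\dots,u_m\in\R^n$,
\[
\sum_{|T|=d+m}\big|\det([X,u_1,\dots,u_m]_T)\big|^p\le K^{p-2}\sum_{|B|=d}|\det X_B|^p\ \prod_{l=1}^m\|u_l\|_p^p .
\]
\end{lemma}

\begin{proof}
We use the multilinear Riesz--Thorin theorem in the following form \citep[Theorems 4.4.1 and 5.1.1]{BL}. Suppose a complex multilinear map between finite-dimensional sequence spaces has norm at most $K_2$ when all arguments and the value carry the $\ell_2$ norm, and at most $K_\infty$ when they all carry the $\ell_\infty$ norm. Then it has norm at most $K_2^{2/p}K_\infty^{1-2/p}$ when they all carry the $\ell_p$ norm.

Identify $b\in\bigwedge^d\mathbb C^n$ with its coordinates $(b_B)_{|B|=d}$, and consider the map
\[
(b,u_1,\dots,u_m)\mapsto b\wedge u_1\wedge\dots\wedge u_m .
\]
Its coordinate at a set $T$ of size $d+m$ is
\[
\sum_{B\subseteq T,\ |B|=d}\pm\, b_B\,\det\big([u_1,\dots,u_m]_{T\setminus B}\big),
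\]
with the signs of the Laplace expansion. By Hadamard's inequality each determinant has modulus at most $m^{m/2}\prod_l\|u_l\|_\infty$. So we can take $K_\infty=K$.

Next, $\|a\wedge u\|_2\le\|a\|_2\|u\|_2$ for every $a$ in any exterior power of $\mathbb C^n$ and every $u\in\mathbb C^n$. Indeed, unitary maps act unitarily on exterior powers, so it suffices to check $u=e_1$. In that case the product deletes some coordinates of $a$ and relabels the others, up to sign. Applying this $m$ times shows that we can take $K_2=1$.

The $\ell_p$ norm of the map is thus at most $K^{1-2/p}$. For $b_B=\det X_B$, the coordinate at $T$ is $\det([X,u_1,\dots,u_m]_T)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:known}]
Put $m=k+1$ and scale $R$ so that $\|R\|_p=1$. Every set of size $d+j+1$ can be written as $S_{+i}$ in exactly $d+j+1$ ways. So for sampling of size $d+j$,
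\begin{equation}\label{e:ratio}
\E\bigg[\sum_{i\notin S}\frac{V(S_{+i})^p}{V(S)^p}\bigg]\le(d+j+1)\frac{C_{j+1}}{C_j}=:\beta_j .
\end{equation}
This is an inequality because sets with $V(S)=0$ are never drawn.

We now bound $C_m$. For nonnegative numbers $a_t$ we have $\sum_{|J|=m}\prod_{t\in J}a_t\le(\sum_ta_t)^m/m!$. Apply H\"older's inequality to the sum in \eqref{e:V}, with exponents $1/\theta$ and $p/2$, and use this fact for $a_t=\tau_t$. For $|T|=d+m$ we get
\[
V(T)^p\le\Big(\frac{m^m}{m!}\Big)^{p/2-1}\sum_{|J|=m}\big|\det([X,R^J]_T)\big|^p .
\]
Sum over $T$, apply Lemma~\ref{l:wedge} for each $J$, and use the same fact for $a_t=\|r_t\|_p^p$:
\[
C_m\le\Big(\frac{m^m}{m!}\Big)^{p/2-1}K^{p-2}\,C_0\sum_{|J|=m}\prod_{t\in J}\|r_t\|_p^p
\le\Big(\frac{m^m}{m!}\Big)^{p/2-1}\frac{K^{p-2}\,C_0}{m!}.
\]
The product of the bounds \eqref{e:ratio} telescopes, and so
\[
\prod_{j=0}^{k}\beta_j=\frac{(d+m)!}{d!}\,\frac{C_m}{C_0}
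\le\binom{d+m}{m}^{p-1}\Big(\frac{m^{2m}}{m!}\Big)^{p/2-1}=\gamma^{pm}.
\]
There are $m$ factors, so $\beta_j\le\gamma^p$ for some $j\le k$. For this $j$, Lemma~\ref{l:error} and Minkowski's inequality give
\[
\big(\E\|R-XA_SR\|_p^p\big)^{1/p}\le\gamma+\kappa_j\le\Lambda_p(d,k).\qedhere
\]
\end{proof}

If we only ask for one good estimator, the assumptions on $R$ and $n$ can be dropped.

\begin{corollary}\label{c:known}
For every $X\in\R^{n\times d}$ of rank $d$, every $R\in\R^{n\times N}$ and every $k\ge0$, there is $A\in\Ac_{d+k}$ with $\|R-XAR\|_p\le\Lambda_p(d,k)\|R\|_p$.
\end{corollary}

\begin{proof}
We may assume $n>d+k$. Otherwise append zero rows to $X$ and $R$, and delete the corresponding columns of $A$ at the end. For $\epsilon>0$, Theorem~\ref{t:known} applies to $[R,\epsilon I]$ and gives some $A\in\Ac_{d+k}$ with
\[
\|R-XAR\|_p^p\le\Lambda_p(d,k)^p\big(\|R\|_p^p+n\epsilon^p\big).
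\]
The matrices $R-XAR$ with $A\in\Ac_{d+k}$ form a finite union of affine spaces, so one of them has minimum norm. Letting $\epsilon\to0$ bounds that minimum.
\end{proof}

\section{Linear regression with $d+k$ responses}\label{s:regression}

We return to the regression problem. The learner now knows nothing about the residual, and one distribution over estimators has to work for every response vector. The following is our main result.

\begin{theorem}\label{t:main}
Let $X\in\R^{n\times d}$ have rank $d$, let $2\le p<\infty$, and let $k\ge0$ be an integer. There is a random matrix $A\in\Ac_{d+k}$, whose distribution depends only on $X$, $p$ and $k$, such that for every $y\in\R^n$,
\[
\E[L_p(Ay)]\ \le\ \Lambda_p(d,k)^p\,L_p(w^*)\ \le\ 6^p\,\frac{(d+k+1)^{p-1}}{(k+1)^{p/2}}\,L_p(w^*),
\]
where $\Lambda_p(d,k)$ is defined in \eqref{e:Lambda}.
\end{theorem}

The factor does not depend on $n$ or on the conditioning of $X$, and the limit of $d+k$ responses holds on every run. For $p=2$ and $k=0$ we have $\Lambda_p(d,k)^p=d+1$. For $k\le d$, the inequality $d+k+1\le3d$ gives the upper bound in \eqref{e:tight}.

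\subsection*{When rescaling the rows is not enough}

The usual way to pass from $\ell_2$ to $\ell_p$ is to rescale the rows of $X$ by their Lewis weights and run a method for the square loss. Applied to the case $p=2$ of Theorem~\ref{t:main}, this bounds the second moment of $\|X\wh-y\|_p$. It gives the order in \eqref{e:tight} with constant probability. The expected loss is the $p$-th moment, however, and the reduction does not control it.

An example of \citet{DW} shows the difficulty. Take the rows $(1,1+\epsilon)$, $(1,1)$, $(1,0)$ and the responses $1,0,0$, so that $L_p(w^*)\le1$. Volume sampling picks the first two rows with probability of order $\epsilon^2$, and the loss is then $\epsilon^{-p}$. For $p>2$ the expected loss tends to infinity as $\epsilon\to0$. It still does so after any rescaling of the rows by factors that stay bounded away from $0$ and $\infty$. The $p$-th moment is also the quantity that adds up over the columns of a matrix, as Section~\ref{s:subset} requires.

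\subsection{Lower bounds}\label{s:lower}

Here the learner may be randomized, may choose each query after seeing the earlier responses, and may compute $\wh$ by any measurable rule. It only has to succeed with constant probability.

\begin{theorem}\label{t:lower}
Let $d\ge1$ and $0\le k\le d$. There is a matrix $X$ with $d$ columns and rank $d$ such that the following holds for every $2\le p\le\infty$. Suppose a learner reads at most $d+k$ responses and, for every $y$, achieves $\|X\wh-y\|_p\le\lambda\min_w\|Xw-y\|_p$ with probability at least $3/4$. Then
\[
\lambda\ge\frac{d^{1-1/p}}{64\sqrt{k+1}} .
\]
\end{theorem}

By Markov's inequality, a learner with $\E[L_p(\wh)]\le\lambda^pL_p(w^*)$ achieves the norm factor $2\lambda$ with probability at least $3/4$. So the theorem gives the lower bound in \eqref{e:tight}. The construction starts from nearly orthogonal vectors, which we obtain as in \citet{DeVore}.

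\begin{lemma}\label{l:frame}
For every integer $q\ge1$ there are unit vectors $u_1,\dots,u_{4q}$ spanning $\R^q$ with $|u_a^\top u_{a'}|\le8/\sqrt q$ for $a\ne a'$.
\end{lemma}

\begin{proof}
For $q\le64$ any spanning family of unit vectors works. Otherwise Bertrand's postulate gives a prime $b$ with $4<\sqrt q/2\le b\le\sqrt q$. There are $b^4\ge q^2/16\ge4q$ polynomials of degree at most $3$ over $\mathbb F_b$. Their graphs are subsets of $\mathbb F_b^2$ of size $b$, and two of them share at most $3$ points. The normalized indicator vectors lie in $\R^{b^2}\subseteq\R^q$ and have inner products in $[0,6/\sqrt q]$. Take $4q$ of them and perturb them slightly on the unit sphere so that they span $\R^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Put $q=\max\{k,1\}\le d$ and $n=d+3q\ge4q$. Split $\{1..n\}$ into groups $I_1,\dots,I_{4q}$, each of size at least $\lfloor n/(4q)\rfloor\ge n/(8q)$. Let $\Sigma:\R^n\to\R^{4q}$ map a vector to its group sums. Let $U\in\R^{4q\times q}$ have the vectors of Lemma~\ref{l:frame} as rows. Choose $X$ with column span
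\[
\mathcal V=\{f\in\R^n:\ \Sigma f\text{ lies in the column span of }U\}.
\]
Since $\Sigma$ is onto, $\dim\mathcal V=(n-4q)+q=d$. Note that $\ker\Sigma\subseteq\mathcal V$.

\emph{Every coordinate vector is close to $\mathcal V$.} Let $i\in I_a$ and $g=e_a-Uu_a\in\R^{4q}$. Then $g_a=0$ and $\|g\|_\infty\le8/\sqrt q$. Spread each entry of $g$ evenly over its group to obtain $r\in\R^n$. We have $\Sigma(e_i-r)=Uu_a$, so $e_i-r\in\mathcal V$. Also $\|r\|_\infty\le64\sqrt q/n$. Therefore
\begin{equation}\label{e:rho}
\min_w\|Xw-e_i\|_p\le64\sqrt q\;n^{1/p-1}\le\rho:=\frac{64\sqrt{k+1}}{d^{1-1/p}} .
\end{equation}

\emph{Some group is often read incompletely.} Let $\xi$ be a centered isotropic Gaussian vector in $\ker\Sigma$, with standard deviation $M>8n$ in each direction of that space. On input $\xi$ the optimal loss is zero. So with probability at least $3/4$ the learner returns $X\wh=\xi$. Let $\alpha_i$ be the probability that this happens and that response $i$ is not read. At least $n-(d+k)\ge2q$ responses are unread on every run, so $\sum_i\alpha_i\ge3q/2$. Hence some group $I$ has $\sum_{i\in I}\alpha_i\ge3/8$.

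\emph{A unit change in that group is often missed.} Let $\mathcal B_i$ be the set of pairs (input $y$, random seed) for which the output satisfies $y-X\wh=e_i$. These sets are pairwise disjoint. If the learner does not read response $i$ on input $\xi$, then with the same seed it behaves identically on input $\xi+e_i$. So $\mathcal B_i$ has probability at least $\alpha_i$ under the input $\xi+e_i$.

Fix $i_0\in I$. For $i\in I$, the vector $e_i-e_{i_0}$ lies in $\ker\Sigma$. Thus the Gaussian distributions of $\xi+e_i$ and $\xi+e_{i_0}$ are within total variation distance $\sqrt2/(M\sqrt{2\pi})\le1/M$. Under the input $y=\xi+e_{i_0}$ we therefore have
\[
P\big(\|X\wh-y\|_p=1\big)\ge\sum_{i\in I}\Big(\alpha_i-\frac1M\Big)\ge\frac38-\frac nM>\frac14 .
\]
By \eqref{e:rho}, the optimal error on this input is at most $\rho$ for every $\xi$. So $\|X\wh-y\|_p\le\lambda\rho$ with probability at least $3/4$. The two events must intersect, which gives $\lambda\ge1/\rho$.
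\end{proof}

\subsection{Expected loss bound (proof of Theorem~\ref{t:main})}\label{s:proof}

Corollary~\ref{c:known} gives a good estimator for each weighted list of residuals. A separation argument turns this into one distribution that is good for each residual.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Write $\Lambda=\Lambda_p(d,k)$. Let $r_1,r_2,\dots$ be a dense sequence in the unit sphere of $\ell_p^n$ that begins with $e_1,\dots,e_n$. Put $\phi_t(A)=\|r_t-XAr_t\|_p^p$.

Fix $N\ge n$. We claim that some finitely supported distribution $P_N$ on $\Ac_{d+k}$ satisfies
\begin{equation}\label{e:finite}
\E_{P_N}[\phi_t(A)]<\Lambda^p+1/N\qquad\text{for all }t\le N .
\end{equation}
Suppose not. Then the convex hull of the vectors $(\phi_t(A))_{t\le N}$, $A\in\Ac_{d+k}$, is disjoint from the open convex set $(-\infty,\Lambda^p+1/N)^N$. A nonzero vector $\pi$ separates the two sets. As a linear functional it is bounded above on the second set, so $\pi\ge0$, and we may assume $\sum_t\pi_t=1$. Then
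\[
\sum\nolimits_t\pi_t\phi_t(A)\ge\Lambda^p+1/N\qquad\text{for all }A\in\Ac_{d+k}.
\]
The left side equals $\|R-XAR\|_p^p$, where $R$ has the columns $\pi_t^{1/p}r_t$ and $\|R\|_p=1$. This contradicts Corollary~\ref{c:known} and proves the claim.

Summing \eqref{e:finite} over $t\le n$ gives $\E_{P_N}\|I-XA\|_p^p\le n(\Lambda^p+1)$. Since $A=X^+(XA)$, where $X^+$ is the pseudoinverse, the distributions $P_N$ are tight. By Prokhorov's theorem a subsequence converges weakly to a distribution $P$. The set $\Ac_{d+k}$ is closed, so $P$ is supported on it. Each $\phi_t$ is continuous and nonnegative, so $\E_P[\phi_t(A)]\le\Lambda^p$ for every $t$. Density, Fatou's lemma and homogeneity now give
\[
\E_P\|r-XAr\|_p^p\le\Lambda^p\|r\|_p^p\qquad\text{for all }r\in\R^n .
\]
Finally, given $y$, take $r=y-Xw^*$. Since $AX=I$, we have $y-XAy=r-XAr$. Thus $\E_P[L_p(Ay)]\le\Lambda^pL_p(w^*)$. The second inequality of the theorem is \eqref{e:six}.
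\end{proof}

\subsection{Row subset selection for low-rank approximation}\label{s:subset}

\begin{corollary}
Let $2\le p<\infty$, $Y\in\R^{n\times N}$, $1\le d\le n$ and $k\ge0$. There are a set $S$ of at most $d+k$ rows and a matrix $\widehat Y$ of rank at most $d$, with all rows in the row span of $Y_S$, such that
\[
\|Y-\widehat Y\|_p\le\Lambda_p(d,k)\min_{\mathrm{rank}(Y')\le d}\|Y-Y'\|_p .
\]
For $k\le d$, no factor below $d^{1-1/p}/(128\sqrt{k+1})$ works for all $Y$, even if the rank of $\widehat Y$ is unrestricted.
\end{corollary}

\begin{proof}
Write a best approximation as $XW$, where $X\in\R^{n\times d}$ has rank $d$. Apply Corollary~\ref{c:known} to $R=Y-XW$ and take $\widehat Y=XAY$. Then $Y-\widehat Y=R-XAR$, which proves the upper bound.

For the lower bound, take $X$, $q$ and $\rho$ from the proof of Theorem~\ref{t:lower}. Let $E$ have one column $e_{i_a}$ for each group, with $i_a\in I_a$, and put $Y=[MX,E]$ for a large number $M$. By \eqref{e:rho}, the best rank-$d$ error is at most $(4q)^{1/p}\rho$ for every $M$.

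Suppose a factor $\lambda$ works. Along a sequence $M\to\infty$ the set $S$ is constant, and $\widehat Y=Q_MY$ for matrices $Q_M$ whose columns outside $S$ vanish. The error stays bounded, so $(I-Q_M)f\to0$ for each $f\in\mathcal V$. If $i\in I_a\setminus S$, then $e_{i_a}-e_i\in\mathcal V$ and $Q_Me_i=0$, so $(I-Q_M)e_{i_a}\to e_i$. Limits are unique, so $S$ misses at most one index in each group. It misses at least $2q$ indices in total. Hence at least $2q$ columns of $(I-Q_M)E$ have norm tending to $1$. This gives $2q\le\lambda^p\,4q\rho^p$, and so $\lambda\ge1/(2\rho)$.
\end{proof}

\section{Conclusions}\label{s:conclusions}

The factor $d+1$ of volume sampling is the case $p=2$, $k=0$ of a trade-off that holds for every power loss with $p\ge2$. With $d+k\le2d$ responses, the optimal factor in norm has order $d^{1-1/p}/\sqrt{k+1}$, uniformly in $p$. Adaptive queries, nonlinear estimators and a constant failure probability improve it by at most a constant.

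Our results concern the number of responses. For $k\ge1$ the sampling distribution comes from a separation argument, and we give no polynomial time algorithm for drawing from it. We also do not claim that the estimator is unbiased. Finding an efficient sampler and determining the exact constant in \eqref{e:tight} remain open, and our proof does not cover $p<2$.

\end{document}
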